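# Age of Information with $k$ Preemption Levels in Bufferless Correlated Systems: Sharp Asymptotic Loss Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson sensors that report on overlapping sets of processes through a bufferless exponential server of load $\rho$. Giving each sensor a preemption probability, as proposed by Erbayat et al., amounts to marking every packet at random with one of two priority levels. We ask how much Age of Information (AoI) is lost when the server sees only a $k$-valued random mark. Let $\Phi=\arctan\sqrt\rho$. Compared with all rules that use only the current busy period, a fixed marking loses at most a factor $\sec^2(\Phi/k)$, for all processes at once and up to lower-order terms in the age. No smaller factor is possible. If the marking may be changed after each delivery, we can compare with all causal preemption policies. The sharp factor, again up to lower-order terms, is then the value of a zero-sum game on an interval, which equals $1+2\Phi^2/(3k^2)+O(k^{-3})$. For two levels both factors equal $2\sqrt{1+\rho}/(1+\sqrt{1+\rho})$. Their supremum over all loads is $2$, and a third level lowers it to at most $4/3$.

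## I. Introduction

The AoI of a process is the time since the generation of the newest update that the monitor has received about it [1]. When sensors share a server without a buffer, the preemption rule decides whose updates survive. Fixed priorities among sources were analyzed in [2], [3]. Recent work treats probabilistic and elapsed-time rules under general service times [4], [5].

In correlated systems, one packet can refresh several processes [6]. Erbayat, Maatouk, Zou and Subramaniam [7] give each sensor of such a system a preemption probability. They derive the AoI and optimize it within this class, and they leave for future work the probabilities that also depend on the packet in service. Their analysis does not say how much the restriction to one probability per sensor costs.

The coin of [7] can be tossed at the sensor and sent as one header bit, after which the server needs no other information about the packet. This suggests a quantitative question: *how much freshness does a $k$-valued header give up, compared with a server that knows the source of every packet?*

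Existing AoI guarantees address a different restriction. Stationary randomized schedulers are within a factor $2$ of optimal for correlated sources sampled at will [6], $4$ for slotted random arrivals [8], and $3$ for non-preemptive M/G/1 systems [9]. The closest results on coarse priorities come from economics and optimal stopping. Wilson [10] showed that $k$ classes of priority service lose $O(1/k^2)$ in surplus under regularity assumptions. McAfee [11] gave conditions under which two classes recover half the value of perfect matching, and [12] studies coarse priorities in queues. A factor $2$ for single thresholds under a geometric horizon appears in [13]; it is analogous to our case $k=2$, $\rho\to\infty$. To our knowledge, sharp factors for $k$ preemption levels have not been determined. Our contributions are as follows.

- We derive the AoI under any fixed random marking with $k$ priority levels. The formula of [7] is a two-level case.
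- We show that a fixed marking loses exactly the asymptotic factor $\sec^2(\Phi/k)$ when all processes must be protected at once. The benchmark is every rule that uses only the current busy period, which includes the extension deferred in [7]. The level loads depend only on $\rho$ and $k$, and a marking with the same guarantee for the sum AoI solves a convex program.
- For markings that may change after each delivery, we characterize the sharp asymptotic factor against all causal preemption policies. We evaluate it exactly for $k\le2$ and to leading order for large $k$.

## II. System Model

We use the model of [7], with $N$ sensors and $M$ processes. Time is measured in mean service times, so service is exponential with rate $1$. Sensor $i$ generates packets as a Poisson process of rate $\lambda_i>0$, and $\rho=\sum_i\lambda_i$. The content of each packet is an independent random set of processes, whose law depends only on the sensor. It contains process $j$ with probability $c_{ij}$, and it is revealed only on delivery.

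An idle server always accepts an arriving packet. A packet that finds the server busy either replaces the packet in service or is dropped. A **causal policy** makes this decision from the whole past, including the sources of all packets and the current ages, and may randomize. We use three subclasses.

- A **local policy** applies the same rule in every busy period and uses only the history of that busy period. An $N\times N$ matrix of preemption probabilities is local, as is a rule based on elapsed service time.
- A **$k$-mark policy** chooses a stochastic $N\times k$ matrix $P$ at time $0$ and after each delivery, using the whole past. Until the next delivery, each packet of sensor $i$ independently receives mark $\ell$ with probability $P_{i\ell}$. The server may use any causal rule, but it sees only the marks and arrival times of these packets.
- A **$k$-level priority policy** is a $k$-mark policy in which a smaller mark always preempts a larger one, and never the reverse. On each level, ties either always preempt or never preempt. The policy is *static* if $P$ is fixed, and *adaptive* if $P$ may change.

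The policy of [7] with probabilities $r_i$ is the static two-level policy with $P_{i1}=r_i$ in which ties preempt only on level 1.

Let $t_n$ be the $n$th delivery time. Let $\Delta_j(t)$ be the age of process $j$, with $\Delta_j(0)=0$ and an initially idle server. As in [14], the average AoI is

$$\Delta_j=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{t_n}\Delta_j(t)\,dt}{\mathbb E\,t_n}.$$

## III. Age of Information Analysis

Call the interval between two deliveries a *cycle*. By memorylessness, we may generate completions from an independent Poisson clock of rate $1$. Under every policy, a cycle is therefore an $\mathrm{Exp}(\rho)$ idle period followed by an $\mathrm{Exp}(1)$ busy period, independent of each other and of the past. Its mean length is

$$m=1+1/\rho .$$

The *rate vector* $\theta$ of a cycle is defined by letting $m\theta_i$ be the probability, given the past, that the delivered packet comes from sensor $i$. For a $k$-mark policy we also condition on $P$. For a local policy, the unconditional version of $\theta$ is the vector of long-run delivery rates, and we use that version.

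Let $F(u)=u/(1+u)$. A *grid* is a sequence $0=b_0\le b_1\le\dots\le b_k=\rho$. We write $Q_b$ for the piecewise linear interpolant of $F$ on the grid. It is concave, with slopes

$$\sigma_\ell=\frac1{(1+b_{\ell-1})(1+b_\ell)}.$$

The *grid of a marking* $P$ is given by $b_\ell=\sum_i\lambda_i(P_{i1}+\dots+P_{i\ell})$. For a set $A$ of sensors, $\theta(A)$ and $\lambda(A)$ denote sums over $A$.

**Lemma 1.**

(a) Under any causal policy, $\theta$ lies in the polytope
$$\Theta=\{\theta\ge0:\ \theta(A)\le F(\lambda(A))\text{ for all }A\}.$$

(b) A priority policy with marking $P$ has $\theta_i=\lambda_i\sum_\ell P_{i\ell}\sigma_\ell$, where the slopes are those of the grid of $P$.

(c) Under any $k$-mark policy, each cycle has a grid $b$ such that $\theta(A)\le Q_b(\lambda(A))$ for all $A$.

*Proof.* See Appendix A. ∎

The inequalities in (a) are of the kind used for achievable regions of queues [15] and reduced-form auctions [16]. Part (c) says that using $k$ marks replaces the curve $F$ by an inscribed polygon with $k$ sides.

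To pass from rates to ages, fix a process $j$. Let $Z_n=1$ if the $n$th delivered packet contains $j$, and $Z_n=0$ otherwise. Set $K_0=0$ and $K_n=(1-Z_n)(K_{n-1}+1)$, so that $K_n$ counts the cycles since the last informative delivery. Define

$$H_j=m\,\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E(K_t+1).$$

For a local policy the $Z_n$ are i.i.d., and hence $H_j=1/\sum_ic_{ij}\theta_i$.

**Theorem 1.**

(a) For a static priority policy, let $x_{j\ell}=\sum_i\lambda_ic_{ij}P_{i\ell}$. Let $e_\ell=F(b_{\ell-1})$ if ties preempt on level $\ell$, and $e_\ell=F(b_\ell)$ otherwise. Then

$$\Delta_j=\frac{1+\sum_\ell x_{j\ell}\sigma_\ell e_\ell}{\sum_\ell x_{j\ell}\sigma_\ell}.\tag{1}$$

In particular, $H_j\le\Delta_j\le H_j+1$.

(b) For a local policy with $H_j<\infty$, we have $H_j-\ln H_j\le\Delta_j\le H_j+1$.

(c) For any causal policy, $\sqrt{H_j}-\sqrt m\le\sqrt{\Delta_j}\le\sqrt{H_j}+\frac54\sqrt m$.

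*Proof.* Parts (a) and (b) follow from a renewal computation, and (c) from a quadratic drift inequality. See Appendix B. ∎

For $k=2$, $e_1=0$ and $e_2=F(\rho)$, equation (1) is Theorem 1 of [7].

## IV. Average Age Optimization

The loss from using $k$ marks is governed by the ratio $R_b(u)=Q_b(u)/F(u)\le1$, extended to $u=0$ by continuity. After the substitution $u=\tan^2\varphi$, the loss on a cell of the grid depends only on its angular width.

**Lemma 2.** Let $[\tan^2\alpha,\tan^2\beta]$ be a cell of the grid $b$, with $0\le\alpha<\beta<\pi/2$.

(a) The minimum of $R_b$ on the cell is $\cos^2(\beta-\alpha)$, attained at $u=\tan\alpha\tan\beta$.

(b) $\int_\alpha^\beta R_b(\tan^2\varphi)\,d\varphi=\frac12\sin 2(\beta-\alpha)$.

(c) For all $u,u'\in[0,\rho]$ with $u\le u'\le u+h$, we have $R_b(u')\le(1+h)R_b(u)$.

*Proof.* The chord of $F$ over $[a,a']$ is $(u+aa')/((1+a)(1+a'))$. On that cell, therefore,

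$$R_b(u)=\frac{(1+\sqrt{aa'})^2+(\sqrt u-\sqrt{aa'/u})^2}{(1+a)(1+a')}=\frac{\cos^2\alpha\cos^2\beta}{\cos^2\varphi}+\frac{\sin^2\alpha\sin^2\beta}{\sin^2\varphi}.\tag{2}$$

The first form gives (a). Integrating the second gives $\sin(\beta-\alpha)(\cos\alpha\cos\beta+\sin\alpha\sin\beta)$, which is (b). Part (c) holds because $R_b(u)=(1+u)Q_b(u)/u$ and $Q_b(u)/u$ is nonincreasing. ∎

Part (a) suggests cells of equal angle. Define

$$\Phi=\arctan\sqrt\rho,\qquad\delta=\Phi/k,\qquad b^*_\ell=\tan^2(\ell\delta),\qquad\gamma_k=\sec^2\delta .$$

**Theorem 2 (fixed marking).** Fix $\rho>0$ and $k\ge1$.

(a) For every system of load $\rho$ and every $\theta\in\Theta$, some marking with grid $b^*$ has a priority rate vector $\theta'\ge\theta/\gamma_k$. Consequently, for every local policy $\pi$, there is a static $k$-level priority policy, with any prescribed tie rules, whose ages satisfy

$$\Delta'_j\le\gamma_k\big(\Delta_j^\pi+\ln(2\Delta_j^\pi)\big)+1\qquad\text{for all }j.\tag{3}$$

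If $\pi$ is a static priority policy, with any number of levels, the logarithm can be omitted.

(b) Let $\gamma<\gamma_k$ and $T>0$. There are a system of load $\rho$ and a static priority policy $\pi$, with all $\Delta^\pi_j\ge T$, such that every local $k$-mark policy with a fixed marking has $\max_j\Delta'_j>\gamma\max_j\Delta^\pi_j$.

*Proof.* Part (a) combines Lemma 2(a) with a separation argument. Part (b) uses the fact that every grid has a cell of angle at least $\delta$. See Appendix C. ∎

Fixing the grid also makes the rates linear in $P$. With $\sigma^*_\ell=\cos^2((\ell-1)\delta)\cos^2(\ell\delta)$, consider the following convex program over stochastic matrices:

$$\min_P\ \sum_{j=1}^M\frac1{\sum_{i,\ell}\lambda_ic_{ij}\sigma^*_\ell P_{i\ell}}\quad\text{subject to}\quad\sum_i\lambda_iP_{i\ell}=b^*_\ell-b^*_{\ell-1}\ \text{ for all }\ell.\tag{4}$$

Its objective is $\sum_jH_j$. Appendix C shows that its minimizer satisfies (3) summed over $j$, for every local policy $\pi$.

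We next allow the marking to change after each delivery and compare with all causal policies. Define

$$\frac1{\Gamma_k}=\inf_U\ \sup_b\ \mathbb E\,R_b(U),\tag{5}$$

where $U$ ranges over random variables on $[0,\rho]$ and $b$ over grids with $k$ cells.

**Theorem 3 (adaptive marking).** Fix $\rho>0$ and $k\ge1$.

(a) For every system of load $\rho$ and every causal policy $\pi$, there is an adaptive $k$-level priority policy, with any prescribed tie rules, such that

$$\Delta'_j\le\Gamma_k\Big(\sqrt{\Delta_j^\pi}+\tfrac94\sqrt m\Big)^2\qquad\text{for all }j.$$

(b) Let $\gamma<\Gamma_k$ and $T>0$. There are a system of load $\rho$ with one process and a static priority policy $\pi$, with $\Delta^\pi\ge T$, such that every $k$-mark policy has $\Delta'>\gamma\Delta^\pi$.

(c) We have

$$\Gamma_1=\gamma_1=1+\rho,\qquad\Gamma_2=\gamma_2=\frac{2\sqrt{1+\rho}}{1+\sqrt{1+\rho}},\qquad\frac{2\delta}{\sin2\delta}\le\Gamma_k\le\gamma_k .$$

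For $k\ge5$, we also have $\Gamma_k\le2d/\sin2d$ with $d=\Phi/(k-3)$. Hence $\Gamma_k=1+\frac{2\Phi^2}{3k^2}+O(k^{-3})$, uniformly in $\rho$.

*Proof.* The adaptive policy runs an exact simulation of $\pi$, slowed down by the factor $\Gamma_k$. Parts (a) and (b) are proved in Appendix D, and (c) in Appendix E. ∎

Part (a) is an existence statement, and we make no claim about the cost of the simulation. Since $\gamma_k=1+\Phi^2/k^2+O(k^{-4})$, changing the marking over time removes one third of the excess for large $k$. With two levels, it does not improve the worst case.

The system in Theorem 3(b) has a single process, so that lower bound also applies to the sum AoI. For the policies and objective of [7], the sharp asymptotic loss relative to the best $N\times N$ preemption matrix is therefore $\gamma_2$. Program (4) attains this guarantee by setting the total preempting load $\sum_i\lambda_ir_i$ to $(\sqrt{1+\rho}-1)/(\sqrt{1+\rho}+1)$.

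## V. Numerical Results

The table evaluates $\gamma_k$. The lower bound $2\delta/\sin2\delta$ on $\Gamma_k$ is in parentheses. These factors apply exactly to delivery rates, and to ages up to the lower-order terms stated above.

| Load | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=8$ |
|---|---|---|---|---|---|
| $\rho=1$ | 2 | 1.172 | 1.072 (1.047) | 1.040 (1.026) | 1.010 (1.006) |
| $\rho=3$ | 4 | 1.333 | 1.132 (1.086) | 1.072 (1.047) | 1.017 (1.012) |
| $\rho\to\infty$ | $\infty$ | 2 | 1.333 (1.209) | 1.172 (1.111) | 1.040 (1.026) |

Three sensors nearly attain the value $4/3$ at $\rho=3$, $k=2$. Take one process, $\lambda=(0.01,\,0.99,\,2)$ and $c=(0.515,\,0.01,\,0)$. Ranking the sensors in this order, with ties preempting, gives $\Delta<100.01$ by (1).

For a two-level grid with $x=F(b_1)$, the chord formula gives $R_b(0.01)\le1.01(1-x)$ and $R_b(1)\le\frac12+x$. By Lemma 1(c), the informative delivery rate is at most $0.005\,(R_b(0.01)+R_b(1))\le0.00755$. Every choice of the probabilities $r_i$ therefore has $\Delta>132.4$.

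## VI. Conclusion

In a bufferless exponential server, a $k$-valued random header replaces the curve $u/(1+u)$ by an inscribed polygon. This gives the sharp asymptotic AoI factor $\sec^2(\Phi/k)$ for fixed markings against local policies, and $\Gamma_k$ for adaptive markings against causal preemption policies. With three header bits, both factors are below $1.04$ at every load.

Two values remain undetermined for $k\ge3$. We have no closed form for $\Gamma_k$. For the sum AoI alone, we have only shown that the factor for fixed markings lies between $\Gamma_k$ and $\gamma_k$.

## Appendix A: Proof of Lemma 1

Consider the packets from a set of sensors, or with a set of marks, of total rate $u$. A cycle contains none of them exactly when its first packet is not one of them and none arrives before the completion. The cycle therefore contains one with probability

$$1-\frac{1-u/\rho}{1+u}=mF(u).\tag{6}$$

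A packet can be delivered only in its own cycle, so (a) follows.

For a $k$-mark policy, let $y_\ell=\sum_i\lambda_iP_{i\ell}$, and ignore marks with $y_\ell=0$. Write the probability of delivering mark $\ell$ as $my_\ell s_\ell$. Given all that the server sees, a packet with mark $\ell$ comes from sensor $i$ with probability $\lambda_iP_{i\ell}/y_\ell$. Hence

$$\theta_i=\lambda_i\sum_\ell P_{i\ell}s_\ell .$$

A priority policy delivers the smallest mark of the cycle. By (6), $y_\ell s_\ell=F(b_\ell)-F(b_{\ell-1})=y_\ell\sigma_\ell$, which proves (b).

In general, relabel the marks so that $s_1\ge s_2\ge\cdots$, and put $b_\ell=y_1+\dots+y_\ell$. Let $V$ be the piecewise linear function with $V(0)=0$ and slope $s_\ell$ on $[b_{\ell-1},b_\ell]$. By (6), $V(b_\ell)\le F(b_\ell)$ for all $\ell$, so $V\le Q_b$.

Now $\theta(A)=\sum_\ell y'_\ell s_\ell$, where $y'_\ell=\sum_{i\in A}\lambda_iP_{i\ell}\in[0,y_\ell]$ and $\sum_\ell y'_\ell=\lambda(A)$. Such a sum is largest when the steepest segments are filled first. Thus $\theta(A)\le V(\lambda(A))$, which proves (c). ∎

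## Appendix B: Proof of Theorem 1

We drop the index $j$. Let $L_n$ be the length of cycle $n$ and $B_n$ its busy period. Let $D_n\le B_n$ be the system time of the delivered packet, and put $A_n=\Delta(t_n)$. Then

$$A_n=Z_nD_n+(1-Z_n)(A_{n-1}+L_n).\tag{7}$$

Let $\kappa=1/(1+\rho)$ and $v=\operatorname{Var}L_n=m^2-2/\rho$, so that $\mathbb EL_n^2/(2m)=m-\kappa$. A bar denotes the average of expectations over $t=0,\dots,n-1$. Since $L_{t+1}$ is independent of $A_t$, the $n$th ratio in the definition of $\Delta$ is

$$\Delta^{(n)}=\bar A+m-\kappa .\tag{8}$$

**Part (b).** The cycles are i.i.d. Let $p=\mathbb P(Z=1)=m/H$. By (7), $\mathbb EA_n\to(m-\mathbb E[Z(L-D)])/p$. The difference $L-D$ is the idle period plus $G=B-D$. The idle period has mean $1/\rho$ and is independent of $Z$. Therefore

$$\Delta=H+1-\kappa-\mathbb E[G\mid Z=1].\tag{9}$$

This gives the upper bound.

For $s\ge0$, we have $\mathbb E[BZ]\le sp+\mathbb E(B-s)^+=sp+e^{-s}$. Taking $s=\ln(1/p)$ gives $\mathbb E[G\mid Z=1]\le1+\ln H-\ln m$. Since $\ln m\ge1-1/m=\kappa$, the lower bound follows.

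**Part (a).** Fix a level with cell $[a,a']$, $a<a'$, and suppose that ties preempt. A packet of this level is delivered exactly when no smaller mark came earlier in its busy period and no smaller or equal mark comes later. On the event that this level is delivered, $G$ therefore has the following atom at $0$ and density on $(0,\infty)$:

$$\frac{a'-a}{\rho(1+a')}\qquad\text{and}\qquad\Big(1-\frac a\rho\Big)e^{-(1+a)t}\,\frac{a'-a}{1+a'} .$$

Its conditional mean is

$$\frac{(\rho-a)/(1+a)^2}{1+(\rho-a)/(1+a)}=\frac1{1+a}-\kappa .$$

If ties do not preempt, the conditions on earlier and later packets are exchanged. The same computation then gives $1/(1+a')-\kappa$. In both cases the conditional mean is $1-\kappa-e_\ell$.

Given the delivered level, $Z$ is independent of $G$. Given $Z=1$, the level is $\ell$ with probability proportional to $x_{j\ell}\sigma_\ell$. Substituting in (9) gives (1).

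**Part (c).** Let $J_t=D_t$ for all $t$, or $J_t=0$ for all $t$. Define $S_0=0$ and

$$S_t=Z_tJ_t+(1-Z_t)(S_{t-1}+L_t-m).$$

By induction, $S_t=A_t-mK_t$ in the first case and $S_t\le A_t-mK_t$ in the second. Also $\mathbb EJ_t^2\le w$, where $w=2$ in the first case and $w=0$ in the second.

For every real $\eta$,

$$(S_t+\eta K_t)^2\le\big(S_{t-1}+\eta K_{t-1}+L_t-m+\eta\big)^2+J_t^2 .$$

The variable $L_t-m$ is centered and independent of the past. Taking expectations and summing over $t=1,\dots,n$ gives

$$0\le\eta^2(2\bar K+1)+2\eta\bar S+v+w .$$

This holds for all $\eta$, so $\bar S^2\le(2\bar K+1)(v+w)$.

Put $H^{(n)}=m(\bar K+1)$. In the first case, (8) and $v+2\le3m^2$ give

$$\Delta^{(n)}\le H^{(n)}+\sqrt{6mH^{(n)}}\le\Big(\sqrt{H^{(n)}}+\tfrac54\sqrt m\Big)^2 .$$

In the second case, put $h=H^{(n)}-m/2$ and $y=v/(2m)=m/2-\kappa$. Then $(2\bar K+1)v=4hy$, and (8) gives

$$\Delta^{(n)}\ge h+y-2\sqrt{hy}=(\sqrt h-\sqrt y)^2 .$$

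Thus $\sqrt h\le\sqrt{\Delta^{(n)}}+\sqrt{m/2}$, and so $H^{(n)}\le(\sqrt{\Delta^{(n)}}+\sqrt m)^2$. Taking upper limits completes the proof. ∎

## Appendix C: Proof of Theorem 2

Let $\Theta_b$ be the set of priority rate vectors of markings with grid $b$. By Lemma 1(b), it is a linear image of a polytope of matrices, so it is compact and convex.

Let $g\in\mathbb R_+^N$, and order the sensors so that $g_1\ge\dots\ge g_N$. Put $g_{N+1}=0$, $\nu_i=g_i-g_{i+1}$ and $u_i=\lambda_1+\dots+\lambda_i$. Summation by parts gives

$$g\cdot\theta=\sum_i\nu_i\,\theta(\{1,\dots,i\})\le\sum_i\nu_iF(u_i)\qquad\text{for }\theta\in\Theta .\tag{10}$$

The marking $P_{i\ell}=|[u_{i-1},u_i]\cap[b_{\ell-1},b_\ell]|/\lambda_i$ has grid $b$ and rates $Q_b(u_i)-Q_b(u_{i-1})$. Hence

$$\max_{\theta'\in\Theta_b}g\cdot\theta'\ge\sum_i\nu_iF(u_i)R_b(u_i).\tag{11}$$

We use the following separation fact. Let $\mathcal K$ be compact and convex, and suppose $g\cdot x\le\max_{y\in\mathcal K}g\cdot y$ for all $g\ge0$. Then $x\le y$ for some $y\in\mathcal K$. Otherwise, a hyperplane would strictly separate $x$ from the closed convex set $\mathcal K-\mathbb R_+^N$, and its normal would be nonnegative.

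**Part (a).** Lemma 2(a) gives $R_{b^*}\ge1/\gamma_k$ on $[0,\rho]$. By (10), (11) and separation, every $\theta\in\Theta$ satisfies $\theta/\gamma_k\le\theta'$ for some $\theta'\in\Theta_{b^*}$.

Applying this to the rates of $\pi$ gives $H'_j\le\gamma_kH^\pi_j$. By Theorem 1(a), $\Delta'_j\le\gamma_kH^\pi_j+1$. We may assume $\Delta_j^\pi<\infty$, so that $H^\pi_j<\infty$. Since $\ln H\le H/2$, Theorem 1(b) gives first $H^\pi_j\le2\Delta^\pi_j$, and then

$$H^\pi_j\le\Delta^\pi_j+\ln(2\Delta^\pi_j).$$

This proves (3). For a static priority policy $\pi$, use $H^\pi_j\le\Delta^\pi_j$ instead.

The marking just found is feasible for (4). The minimizer of (4) has no larger value of $\sum_jH_j$, so the same inequalities give (3) summed over $j$ for that minimizer.

**Part (b).** Take $N$ sensors of rate $h=\rho/N$, with $N$ large enough that $\gamma_k/(1+h)>\gamma$. Let $\pi$ give mark $i$ to sensor $i$, so that $\theta_i=F(ih)-F((i-1)h)$. Take $M=N$ and a diagonal correlation matrix with $c_{ii}=\varepsilon/\theta_i$, where $0<\varepsilon\le\min_i\theta_i$. Every age under $\pi$ then lies in $[1/\varepsilon,\,1/\varepsilon+1]$.

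Consider a local $k$-mark policy with a fixed marking. Let $\theta'$ be its rate vector and $b$ the grid from Lemma 1(c). Some cell has angle at least $\delta$. By Lemma 2(a), $R_b(u)\le1/\gamma_k$ for some $u<\rho$.

Choose $i$ with $u<ih\le u+h$. Lemma 2(c) gives

$$\theta'(\{1,\dots,i\})\le Q_b(ih)\le\frac{1+h}{\gamma_k}\,\theta(\{1,\dots,i\}).$$

Hence $\theta'_j\le(1+h)\theta_j/\gamma_k$ for some $j\le i$. For this process, $H'_j\ge y:=\gamma_k/((1+h)\varepsilon)$.

The function $x-\ln x$ increases on $[1,\infty)$, so Theorem 1 gives $\Delta'_j\ge y-\ln y$ for small $\varepsilon$. This bound does not depend on the policy. For sufficiently small $\varepsilon$ it exceeds $\gamma(1/\varepsilon+1)$, and also $1/\varepsilon\ge T$. ∎

## Appendix D: Proof of Theorem 3(a) and (b)

Write $\Gamma=\Gamma_k$. Since $R_b\le1$ and $R_{b^*}\ge1/\gamma_k$, we have $1\le\Gamma\le\gamma_k$.

**Mixing the markings.** Let $\mathcal K$ be the convex hull of the rate vectors of all $k$-level priority markings. It is compact, because the rate vector is continuous in $P$.

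For a nonzero $g\ge0$, apply (5) to the variable $U$ with $\mathbb P(U=u_i)$ proportional to $\nu_iF(u_i)$. Together with (10) and (11), this gives

$$\max_{q\in\mathcal K}g\cdot q\ge g\cdot\theta/\Gamma\qquad\text{for all }\theta\in\Theta .$$

By separation, each $\theta\in\Theta$ has a finite mixture of markings whose mean rate vector $q$ satisfies $q\ge\theta/\Gamma$. To choose the mixture measurably, fix one at each vertex of $\Theta$ and interpolate over a triangulation.

**The simulation.** We use rejection sampling. The policy stores a virtual history of $\pi$, initially empty, and takes three steps in each real cycle.

1. Compute the rate vector $\theta\in\Theta$ of the next cycle of $\pi$, given the virtual history. Draw $P$ from the corresponding mixture, whose mean rate vector is $q$.
2. When a packet of sensor $i$ is delivered, call the cycle *accepted* with probability $\theta_i/(\Gamma q_i)\le1$.
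3. If the cycle is accepted, append a cycle to the virtual history. Sample it from the law of the next cycle of $\pi$ conditioned on delivering from sensor $i$, and give its delivered packet the content of the real packet.

Given the entire past, a real cycle is accepted with source $i$ with probability $m\theta_i/\Gamma$. Since $\sum_im\theta_i=1$, the acceptance probability is always $1/\Gamma$. Given acceptance, the source has the same law as under $\pi$. In both systems, the content depends on the rest of the cycle only through the source.

The acceptance indicators are therefore i.i.d. The virtual run has the law of $\pi$ and is independent of these indicators.

**Comparing the ages.** Fix a process. Let $K_r$ be its virtual counter and $K'_n$ its real counter. Let $\tau_r$ be the index of the $r$th accepted cycle, with $\tau_0=0$. The gaps $X_r=\tau_{r+1}-\tau_r$ are i.i.d. geometric, with $\mathbb EX_r=\Gamma$ and $\mathbb E[X_r(X_r+1)/2]=\Gamma^2$.

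Every virtual informative delivery is also a real one. Hence $K'_n\le n-\tau_{r-K_r}$ for $\tau_r\le n<\tau_{r+1}$. By independence,

$$\mathbb E\sum_{n=\tau_r}^{\tau_{r+1}-1}(K'_n+1)\le\mathbb E\big[X_r(\tau_r-\tau_{r-K_r})\big]+\Gamma^2=\Gamma^2\,\mathbb E(K_r+1).$$

Fix $\varepsilon>0$ and let $s=\lceil(1+\varepsilon)n/\Gamma\rceil$. Since $K'_t\le t$,

$$\sum_{t<n}\mathbb E(K'_t+1)\le\Gamma^2\sum_{r<s}\mathbb E(K_r+1)+n^2\,\mathbb P(\tau_s<n).$$

By Hoeffding's inequality for the acceptance indicators, the last probability decays exponentially in $n$. Dividing by $n$, and letting $n\to\infty$ and then $\varepsilon\to0$, gives $H'_j\le\Gamma H^\pi_j$.

Applying Theorem 1(c) to both policies,

$$\sqrt{\Delta'_j}\le\sqrt\Gamma\Big(\sqrt{\Delta^\pi_j}+\sqrt m\Big)+\tfrac54\sqrt m .$$

Since $\Gamma\ge1$, this proves (a).

**The converse.** Choose $\gamma'$ with $\max(\gamma,0)<\gamma'<\Gamma$, and choose $U$ with $\sup_b\mathbb ER_b(U)<1/\gamma'$. Round $U$ up to a positive multiple of $h=\rho/N$. By Lemma 2(c), the inequality persists when $N$ is large.

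Take $N$ sensors of rate $h$ and one process. Put $\nu_i=\mathbb P(U=ih)/F(ih)$ and $c_{i1}=\varepsilon\sum_{l\ge i}\nu_l$, with $\varepsilon$ small. The policy $\pi$ that gives mark $i$ to sensor $i$ has informative rate $\varepsilon\sum_i\nu_iF(ih)=\varepsilon$. Hence $1/\varepsilon\le\Delta^\pi\le1/\varepsilon+1$.

In every cycle of every $k$-mark policy, Lemma 1(c) and summation by parts give

$$\sum_ic_{i1}\theta'_i\le\varepsilon\sum_i\nu_iQ_b(ih)=\varepsilon\,\mathbb ER_b(U)\le\varepsilon/\gamma' .$$

The conditional probability of an informative delivery is thus always at most $p=m\varepsilon/\gamma'$. It follows that

$$\mathbb E(K'_n+1)\ge1+(1-p)\,\mathbb E(K'_{n-1}+1),$$

and so $H'\ge m/p=\gamma'/\varepsilon$. By Theorem 1(c), $\sqrt{\Delta'}\ge\sqrt{\gamma'/\varepsilon}-\sqrt m$. Taking $\varepsilon$ small enough proves (b). ∎

## Appendix E: Proof of Theorem 3(c)

The bound $\Gamma_k\le\gamma_k$ was noted in Appendix D. For $k=1$, the choice $U=0$ gives equality.

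**Two levels.** Write the grid as $(0,t,\rho)$. Put $x=F(t)$ and $u^*=\tan\delta\tan2\delta<\rho$. The concave function $Q_b$ lies below the extension of each of its chords, where a degenerate chord is read as a tangent to $F$. Hence

$$R_b(0)\le1-x,\qquad R_b(u^*)\le f(x):=\frac{(1+u^*)\big(u^*(1-x)+\rho x\big)}{u^*(1+\rho)} .$$

Both bounds are affine in $x$. The first decreases and the second increases, so some convex combination of them is constant. By Lemma 2(a), both equal $\cos^2\delta$ when $t=\tan^2\delta$, so the constant is $\cos^2\delta$.

Using the weights of this combination as the law of $U$ on $\{0,u^*\}$ gives $\Gamma_2\ge\sec^2\delta$. Finally, $\sec^2(\Phi/2)=2/(1+\cos\Phi)$ and $\cos\Phi=(1+\rho)^{-1/2}$.

**The general lower bound.** Let $U=\tan^2\varphi$, with $\varphi$ uniform on $[0,\Phi]$. Suppose the cells of $b$ have angles $d_1,\dots,d_k$. Lemma 2(b) and the concavity of the sine on $[0,\pi]$ give

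$$\mathbb ER_b(U)=\frac1{2\Phi}\sum_\ell\sin2d_\ell\le\frac{\sin2\delta}{2\delta}.$$

**The upper bound for $k\ge5$.** Let $n=k-3$, $d=\Phi/n\le\pi/4$ and $S=\sin(2d)/(2d)$. Draw $\omega$ uniformly from $[0,d]$, and take the grid whose $k-1$ interior angles are

$$\omega,\ \omega+d,\ \dots,\ \omega+(n-1)d,\qquad d,\qquad\Phi-d .$$

We show that $\mathbb E_\omega R_b(\tan^2\varphi)\ge S$ for every $\varphi\in[0,\Phi]$. Averaging over any $U$ then gives $\sup_b\mathbb ER_b(U)\ge S$, and hence $\Gamma_k\le1/S$.

Suppose first that $\varphi\le d$ or $\varphi\ge\Phi-d$. Then $\varphi$ lies in a cell of angle at most $\max(\omega,d-\omega)$, a quantity with mean square $7d^2/12$. Lemma 2(a) and $\cos^2x\ge1-x^2$ give

$$\mathbb E_\omega R_b\ge1-\tfrac7{12}d^2\ge1-\tfrac23d^2+\tfrac2{15}d^4\ge S .$$

The middle inequality uses $d^2\le\pi^2/16<5/8$.

Now suppose that $d<\varphi<\Phi-d$. Removing the angles $d$ and $\Phi-d$ can only lower $Q_b$. After their removal, $\varphi$ lies in a cell of angle $d$ whose midpoint $\psi$ is uniform on $[\varphi-d/2,\,\varphi+d/2]$. With $y=\cos2\psi$ and $z=\cos2\varphi$, formula (2) for that cell becomes

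$$\frac{\cos^2d+y^2-2yz\cos d}{1-z^2}.$$

We have $\mathbb Ey\cdot\cos d=zS$ and $\mathbb Ey^2=\frac12+(z^2-\frac12)S$. Therefore

$$\mathbb E_\omega R_b\ge S+\frac{2+\cos2d-3S}{2(1-z^2)}\ge S .$$

The last step is the Cusa–Huygens inequality $3\sin x\le x(2+\cos x)$ for $x\ge0$. It holds because $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2\ge0$.

Both $2\delta/\sin2\delta$ and $2d/\sin2d$ equal $1+2\Phi^2/(3k^2)+O(k^{-3})$, uniformly for $\Phi\le\pi/2$. This completes the proof. ∎
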